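# The Limits of Collective Intelligence: A PCP Theorem for Spin Glasses and Local Max-Cut

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of collectives seeks private utilities under which self-interested agents reach high intelligence, meaning that each agent's move ranks well for the world utility given the moves of the others. We show that this goal meets a computational barrier even for binary moves and pairwise interactions. There is an absolute constant $\varepsilon>0$ such that it is PLS-complete to find a state of a given spin glass in which all but an $\varepsilon$ fraction of the spins are exactly stable. The same holds for cuts in graphs with positive weights. The hard instances have unbounded degree, and their weights are written in binary. So unless PLS has randomized polynomial-time algorithms, no choice of private utilities and polynomial-time learning algorithms drives mean intelligence towards 1 on all spin glasses. In contrast, for every fixed $\delta>0$, all but a $\delta$ fraction of the spins can be made approximately stable in polynomial time. The main tool is a spin glass that evaluates an arbitrary circuit correctly even when an adversary controls a small constant fraction of its spins.

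## Introduction

Wolpert's theory of collectives [22] studies agents that pursue private utilities in a system judged by a world utility $G$. Its central equation divides performance into three terms. Term 3 asks whether the agents attain high intelligence for their private utilities. Term 2 asks whether that intelligence carries over to $G$. Term 1 asks whether a state that is good for $G$ agent by agent is also good globally.

Term 1 contains the familiar difficulty of global optimization. The theory sets it aside and works on terms 2 and 3, with the spin glass as its closing example. Its conclusions are comparative: under certain premises, one private utility yields more expected intelligence than another. The absolute question behind them remains. Can utility design bring expected intelligence close to its maximum in a feasible time?

Schäffer and Yannakakis [17] proved that making *every* spin stable is complete for PLS, the class of polynomial local search problems [13]. This says little about an average over agents. Taking disjoint copies extends their theorem to $n^{1-c}$ unstable spins out of $n$, for any fixed $c>0$, but that is still a vanishing fraction. Hardness results for approximate equilibria of congestion games [19] and for avoiding worst responses [1] also impose a condition on every player.

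Here we prove hardness with a constant fraction of unstable spins. This is a PCP theorem for Local Max-Cut. The analogous question for PPAD was posed by Babichenko, Papadimitriou and Rubinstein [4], and a proof of their conjecture has recently been announced [15]. We do not use that work. Its gates read their inputs without acting on them, whereas every coupling in a spin glass acts in both directions.

Section 1 states the theorem and its consequence for collectives. It also shows that the problem becomes easy if the stable agents need only be approximately stable.

Section 2 shows how to compute with unreliable spins. Fault-tolerant computation on encoded data is studied in [20, 3]. The scheme of [3] uses bounded fan-in and tolerates adversarial errors on an $n^{-o(1)}$ fraction of the bits at each step. We allow unbounded fan-in and symmetric couplings. In return we tolerate a constant fraction of faults in the whole system, even if they wipe out entire stages of the computation.

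Section 3 uses that tool to carry out a binary search over the exponentially many values of a local search problem. Proofs not given in the text are in App. A.

## 1 Intelligence in Spin Glasses

### (i) Stability

A **spin glass** is a polynomial $G$ of degree at most two in $n$ binary variables, with integer coefficients written in binary. Each variable is the move of one agent. We write moves as $0,1$ or as $\pm1$, whichever is convenient. An agent is **unstable** at a state $z$ if flipping its move strictly raises $G$, and **stable** otherwise.

**Theorem 1** *There is an absolute constant $\varepsilon>0$ for which the following problem is PLS-complete: given a spin glass with $n$ agents, find a state with at most $\varepsilon n$ unstable agents. This remains true when $G$ is the weight of a cut in a complete graph with positive integer edge weights.*

Any local maximum solves the problem, so the content of Thm. 1 is hardness. The reduction is deterministic.

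### (ii) Terms 2 and 3

The percentile **intelligence** $N_{\rho,U}(z)$ of agent $\rho$ for a utility $U$ is the fraction of its moves that are no better than its actual move, with the other agents held fixed [22, App. A]. So $N_{\rho,G}$ is 1 for a stable agent and $1/2$ for an unstable one. A private utility $g_\rho$ is **factored** if $N_{\rho,g_\rho}=N_{\rho,G}$ everywhere.

**Corollary 1** *Suppose that some problem in PLS has no randomized polynomial-time algorithm. Take any rule for assigning private utilities $g_\rho$, and any randomized polynomial-time procedure that produces a state $z$ of a given spin glass. Then on some spin glass, with $\rho$ a uniformly random agent,*
$$E\big[1-N_{\rho,g_\rho}(z)\big]+E\big|N_{\rho,g_\rho}(z)-N_{\rho,G}(z)\big|>\varepsilon/4 .$$

**Proof:** Otherwise the expected fraction of unstable agents is always at most $\varepsilon/2$. By Markov's inequality the procedure then solves the problem of Thm. 1 with probability at least $1/2$. **QED.**

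The two summands measure the shortfalls in terms 3 and 2. The second vanishes for the team game, the Aristocrat Utility and the Wonderful Life Utility. No premise about the learning algorithms is needed beyond their running time. They may communicate freely, and a central designer may revise their utilities as they run.

### (iii) Near ties

Write $G=\sum_{i<j}J_{ij}z_iz_j+\sum_ih_iz_i$ with $z_i=\pm1$, and let $W_i=|h_i|+\sum_j|J_{ij}|$. The ratio of an agent's gain from flipping to $W_i$ is a crude signal-to-noise ratio, in the spirit of the learnability of [22].

**Theorem 2** *Given a spin glass and rationals $\delta,\eta\in(0,1)$, one can find a state in which all but $\delta n$ agents $i$ gain at most $\eta W_i$ by flipping. The time needed is $(2n/\eta)^{O(1/\delta)}$ times a polynomial in the input length.*

So the hardness in Thm. 1 must come from agents whose two moves are nearly tied. In our construction these agents carry information from weak couplings back to strong ones.

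## 2 Computing with Unreliable Agents

### (i) Signals and stacks

A **signal** is an affine function of the spins, or a vector of such functions. All norms are Euclidean.

Let $H_1,\dots,H_s$ be quadratic functions of the spins with rational coefficients. Scale each to have integer coefficients, and let $B$ be an integer larger than any change that one flip can make in any of them. Their **stack** is $\sum_iB^{s-i}H_i$. A flip raises the stack exactly when it raises the first $H_i$ that it changes. The description of the stack has polynomial length.

### (ii) Three units

A **unit** is a block of spins $x_1,\dots,x_M\in\{\pm1\}$ together with a quadratic term $H$. Its inputs are signals on earlier spins, and its output is a signal on its own spins. Fix $\theta=1/2000$. A spin of the unit is **faulty** if flipping it raises $H$. The unit is **sound** if at most $\theta M$ of its spins are faulty. Its spins will occur in no earlier term of the stack, so faulty spins are unstable.

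A list $(w_i)$ of vectors in $\{\pm1\}^k$ is **spread** if, for uniform $i$ and all $d\in\mathbb R^k$,
$$E\langle w_i,d\rangle^2=|d|^2,\qquad E\langle w_i,d\rangle^4\le9|d|^4 .$$
Lists of length $k^{O(1)}$ whose coordinates are uniform and 8-wise independent can be built in polynomial time [2]. They are spread, with 3 in place of 9. We call them **standard** lists.

When a unit has several inputs, each input index is assigned to equally many spins, and $i(j)$ denotes the index of spin $j$. We use three units.

- The **counter** has inputs $\phi_i$, term $H=\sum_jx_j\phi_{i(j)}$, and output $\frac1M\sum_j(1+x_j)/2$.
- The **rounder** with range $R$ has input $\phi$, output $t=\frac12\sum_jx_j$, and term $H=2t\phi-t^2$. Here $M\ge4R$ is even, so $t$ is an integer.
- The **decoder** with radius $R$, accuracy $\eta$ and spread list $(w_i)$ has inputs $\phi_i$ and size $M\ge8Rk/\eta$. Its output and term are
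$$y=\frac{8R}M\sum_jx_jw_{i(j)},\qquad H=\sum_jx_j\phi_{i(j)}-\frac M{16R}|y|^2 .$$

**Lemma 1**

*i) The output of a sound counter lies between $P_i(\phi_i>0)-\theta$ and $P_i(\phi_i\ge0)+\theta$.*

*ii) A sound rounder with $|\phi|\le R$ has $|t-\phi|\le1/2$.*

*iii) A decoder always has $|y|\le8R$. Suppose it is sound, and some $y^*$ with $|y^*|\le R$ satisfies $|\phi_i-\langle w_i,y^*\rangle|\le\eta$ for all but a $\theta$ fraction of the $i$. Then $|y-y^*|\le32\eta$.*

In (iii) a constant fraction of faults leaves an error that can be made polynomially small. The remaining spins feel the faulty ones through $y$ and compensate for them. The decoder is a regularized dual form of $\ell_1$ decoding [7]. The rounder resembles the analog-to-digital network of Tank and Hopfield [21].

### (iii) Gadgets

A **gadget** is a sequence of units with positive weights that sum to 1. The inputs of each unit are affine functions of the gadget's inputs and of the outputs of earlier units. The gadget's output is a function of the same kind. The sizes $M$ are left open, since Lemma 1 holds for all admissible sizes. We will eventually make them roughly proportional to the weights.

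A task is **resilient** if there are a constant $\gamma>0$ and a polynomial-time construction of a gadget that performs the task in every state whose unsound units have total weight at most $\gamma$. In such a state the gadget is **intact**. Polynomial means polynomial in the dimensions, the norm bounds and the reciprocals of the accuracies. The **tolerance** $\gamma$ may depend on none of these.

Gadgets can be combined, with equal weights, in two ways.

1. If a bounded number are placed in series, a small enough constant tolerance makes all of them intact.
2. If polynomially many of tolerance $\gamma$ are placed side by side, tolerance $\beta\gamma$ makes all but a $\beta$ fraction of them intact.

We nest these operations only to bounded depth, so all tolerances remain constant.

A one-input counter followed by a rounder is a **comparator**. When intact it outputs an exact bit, which is 1 if $\phi>0$ and 0 if $\phi<0$. Hence every Boolean function of boundedly many bits is resilient.

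Next suppose that $p$ is within $1/(4k)$ of some $s\in\{0,1\}^k$. Round the numbers $\langle w_i,p\rangle$ for a standard list, and decode the results with radius $k$. Each sound rounder gives $\langle w_i,s\rangle$ exactly. So this **restorer**, when intact, returns $s$ to any prescribed accuracy. Its output always has norm at most $8k$.

### (iv) Long computations

A long series of gadgets can be broken at any one link. We therefore arrange long computations on a depth-robust graph [10]. Graphs with the following property are due to Schnitger [18]. App. A gives a short deterministic construction.

**Lemma 2** *For every $T$ one can build in time $T^{O(1)}$ a directed acyclic graph, with degrees bounded by an absolute constant, such that deleting at most $1/50$ of its nodes always leaves a path with more than $T$ nodes.*

**Lemma 3** *Let each allowed input $v$ determine vectors $s_0,\dots,s_t\in\{0,1\}^k$, where $t=t(v)\le T$ and $s_0$ does not depend on $v$. Let $\ell$ be a fixed linear function with $\ell(s_j)=j$. Let $0<\eta_0\le\delta$, where $|\ell(p)|\le1/8$ whenever $|p|\le\delta$. Suppose that these tasks are resilient:*

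*i) (Test.) Given $v$ and any $p$ with $|p|\le8k$, output a bit. It must be 1 if $p$ is within $\eta_0$ of some $s_j$, and 0 if $p$ is within $\delta$ of none.*

*ii) (Step, for each fixed $D$.) The inputs are $v$, vectors $p_1,\dots,p_D$ of norm at most $8k$, and $D$ bits. Exactly one bit is 1, and it marks a vector within $\delta$ of some $s_j$. Output a vector within $1/(4k)$ of $s_{\min(j+1,t)}$.*

*Then computing $s_t$ from $v$ to accuracy $\eta$ is resilient, by a gadget whose output always has norm at most $8k$.*

We use this lemma twice. The first use converts an integer $t$ into the basis vector $e_t$, which gives us multiplication.

**Lemma 4** *For each fixed degree the following task is resilient: given $v$ with $|v|\le R$, evaluate at $v$, to accuracy $\eta$, a specified polynomial map of that degree with rational coefficients bounded by $R$.*

The second use runs an arbitrary circuit. A **word** is a vector of 0's and 1's.

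**Theorem 3** *Fix $d$. For each Boolean circuit $\mathcal C$ whose input consists of $d$ words, there is a $\delta_{\mathcal C}\ge1/\mathrm{poly}(|\mathcal C|)$ such that the following task is resilient, with a tolerance that depends only on $d$.*

*Given real vectors $p_1,\dots,p_d$ of norm at most $R$, output a vector within $\eta$ of $\mathcal C(y_1,\dots,y_d)$, for some words $y_1,\dots,y_d$. Whenever $p_i$ is within $\delta_{\mathcal C}$ of a word, $y_i$ must be that word.*

*In every state the output has norm $O(|\mathcal C|)$, whatever $R$ and $\eta$ are.*

## 3 The Hard Spin Glass

We reduce from the following PLS-complete problem [13]. Given circuits
$$\mathrm{val}:\{0,1\}^m\to\{0,\dots,2^m-2\},\qquad \mathrm{succ}:\{0,1\}^m\to\{0,1\}^m,$$
find a **solution**, meaning a word $y$ with $\mathrm{val}(\mathrm{succ}(y))\le\mathrm{val}(y)$. We identify the integers from $0$ to $2^m-1$ with words of length $m$.

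In a gadget, information passes only from earlier terms of the stack to later ones. We now build a device through which a later term can hand a word back to an earlier one. The earlier term accepts the word only with a proof that its value reaches a threshold $\tau$.

### (i) Checks

Take standard lists $(w_i)$ in dimension $m$ and $(w'_j)$ in dimension $2m+1$, with the coordinates of the latter indexed by $-m,\dots,m$. Encode a word $y$ by the binary array
$$\mathcal E(y)_{ij}=\big\langle w'_j,\,e_{\langle w_i,y\rangle}\big\rangle .$$

We use the existence of PCPs of proximity [5, 9] in the following form.

> For every $\delta>0$ there are constants $q_0,\kappa_0>0$ and a polynomial-time map from circuits to lists of constraints. Each constraint reads at most $q_0$ Boolean variables, taken from the circuit's inputs and some auxiliary variables. Every accepted input extends in polynomial time to an assignment that meets all the constraints. If an assignment violates at most a $\kappa_0$ fraction of them, its input part is within relative Hamming distance $\delta$ of an accepted input.

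Apply this with $\delta=\theta^2/8$ to a circuit that accepts exactly the pairs $(\mathcal E(\tau),\mathcal E(y))$ with $\mathrm{val}(y)\ge\tau$. Substitute $\mathcal E(\tau)$ for the first half of the input. This leaves $K_0$ constraints whose predicates depend on $\tau$ but whose sets of variables do not.

Now apply the degree reduction of [16], with a size parameter $L$. Repeat each constraint $L$ times, and give each occurrence of a variable its own copy. The copies of one variable form its **cloud**. Within each cloud, add equality constraints along a bounded-degree graph of edge expansion at least 1. Call the resulting $K$ constraints **checks**.

**Lemma 5** *There are absolute constants $q$ and $\kappa>0$ with these properties.*

*i) Each check reads at most $q$ variables, each variable is read by at most $q$ checks, and $LK_0\le K\le qLK_0$.*

*ii) From $\tau$ and a word $p$ with $\mathrm{val}(p)\ge\tau$, one can compute in polynomial time a value for each cloud so that all checks pass.*

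*iii) The following task is resilient, by a gadget independent of $L$ and $\tau$ whose output always has norm at most $8m$. Given the cloud averages of an assignment that passes at least $(1-\kappa)K$ checks, output a vector within $\eta$ of a word $y$ with $\mathrm{val}(y)\ge\tau$.*

### (ii) The latch

A **latch** takes a **threshold** $\tau$ from earlier in the stack and an **offer** $p$ from later in the stack. It has two blocks of $0,1$ spins.

- The **register** has spins $r_i$ and $o_i$ for each variable $i$ of the checks. It also has a spin $h_{c\alpha}$ for each check $c$ and each assignment $\alpha$ to the variables of $c$.
- The **switch** has an even number $M$ of spins. Let $u$ be their sum minus $M/2$.

Informally, $r$ holds a proof, $h$ records the checks it passes, $u$ locks it in place, and $o$ displays it once it is locked. As in PCPs for reconfiguration [12], a proof can be rewritten while it is not being enforced.

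The latch begins with a gadget from Thm. 3. From $\tau$ it computes, for each of the $K_0$ constraints and each $\alpha$, whether $\alpha$ satisfies that constraint. Each answer passes through its own rounder. This gives a signal $a_{c\alpha}$, shared by the $L$ copies of the constraint. For equality checks $a_{c\alpha}$ is the appropriate constant.

Take $K\ge4/\kappa$, and choose an odd integer $\Theta$ with $(1-\kappa/2)K\le\Theta/2<(1-\kappa/4)K$. The next three terms are
$$\begin{aligned}
H^1&=-u(u-1),\\
H^2&=u\Big(2\sum_{c,\alpha}h_{c\alpha}-\Theta\Big)-3\sum_{c,\alpha}h_{c\alpha}\big(1-a_{c\alpha}+\mathrm{dist}(r|_c,\alpha)\big),\\
H^3&=\sum_io_i(2u+2r_i-3).
\end{aligned}$$
Here dist is Hamming distance, which is affine in $r$. These terms are followed by the gadget of Lemma 5(iii), applied to $o$. Its output is the **content** of the latch.

Later in the stack, once the offer is available, another gadget from Thm. 3 computes signals $\hat r$ and $\hat h$ from $\tau$ and $p$. If $\mathrm{val}(p)\ge\tau$, then $\hat r$ represents the assignment of Lemma 5(ii), and $\hat h_{c\alpha}$ represents the bit saying that $\alpha$ is its restriction to $c$. Otherwise their values do not matter. Copies share their signals, so this gadget is independent of $L$. At the very end of the stack comes
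$$H^4=\sum_ir_i(2\hat r_i-1)+\sum_{c,\alpha}h_{c\alpha}(2\hat h_{c\alpha}-1).$$
The spins $r$ and $h$ occur only in $H^2$, $H^3$ and $H^4$.

From now on $\eta$ is smaller than $1/4$ and than $\delta_{\mathcal C}$ for every circuit that we use. Given $\sigma>0$, call the latch **intact** if:

- its three gadgets are intact;
- at most a $\sigma$ fraction of the rounders producing the $a_{c\alpha}$ are unsound;
- in each of the register and the switch, at most a $\sigma$ fraction of the spins are unstable.

**Lemma 6** *There is an absolute constant $\sigma\in(0,\theta]$ with this property. Suppose a latch is intact, and its threshold and offer are within $\eta$ of words $\tau$ and $p$. Then either*

*i) $u=1$, and the content is within $\eta$ of a word $y$ with $\mathrm{val}(y)\ge\tau$; or*

*ii) $u=0$, and $\mathrm{val}(p)<\tau$.*

We call the latch **full** in the first case and **empty** in the second.

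### (iii) Binary search on a depth-robust graph

Take the graph of Lemma 2 with $T=m$. Each node $j$ sends its children a word $y_j$ and an upper bound $b_j$. It sends its parents a word $p_j$. As in noisy binary search [11], a node retests the bounds it inherits before it refines them. Every computation below is done by a gadget from Thm. 3.

The **forward half** of node $j$ acts as follows.

1. It passes its parents' messages $(y_i,b_i)$ through the identity circuit. This turns arbitrary signals into definite words, which are used in the remaining steps.
2. For each parent $i$ it has a latch with threshold $b_i$.
3. It lets $y$ be a word of largest value among $0^m$ and the $y_i$. It lets $b$ be the least of $2^m-1$ and the thresholds of the empty latches.
4. It has one more latch, with threshold $\tau=\lceil(\mathrm{val}(y)+b)/2\rceil$. If that latch is full, $(y_j,b_j)=(\text{content},b)$. Otherwise $(y_j,b_j)=(y,\tau)$.

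The **backward half** lets $p_j$ be a word of largest value among $\mathrm{succ}(y_j)$, the contents of the node's full latches, and the words sent by its children. It offers $p_j$ to all the node's latches and computes their signals $\hat r,\hat h$.

Let $G$ be the stack of the forward halves in topological order, then the backward halves in reverse order, then all the terms $H^4$. Every unit reads only earlier spins. All messages and contents obey a polynomial norm bound $R$ in every state. Neither that bound nor the numbers $\delta_{\mathcal C}$ depend on $\eta$ or on the block sizes, so $R$ and $\eta$ can be fixed first.

A node has boundedly many gadgets and latches. Call it **intact** if all of them are.

**Lemma 7** *If all but $1/50$ of the nodes are intact, then $y_j$ is a solution for some intact node $j$.*

**Proof:** Suppose not. At an intact node $j$, the word $p_j$ is at least as good as the content of any full latch. So by Lemma 6, a latch of $j$ is empty exactly when its threshold exceeds $\mathrm{val}(p_j)$. The number $b_j$ is either $2^m-1$ or the threshold of an empty latch. Therefore
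$$\mathrm{val}(y_j)<\mathrm{val}(\mathrm{succ}(y_j))\le\mathrm{val}(p_j)<b_j .$$
In particular, $\Delta_j\equiv b_j-\mathrm{val}(y_j)$ is at least 2.

Let $i\to j$ be an edge between intact nodes. Then $\mathrm{val}(p_j)\le\mathrm{val}(p_i)<b_i$, so the latch of $j$ with threshold $b_i$ is empty. Step 3 therefore gives $b\le b_i$ and $\mathrm{val}(y)\ge\mathrm{val}(y_i)$. Either outcome of step 4 gives
$$\Delta_j\le\lceil(b-\mathrm{val}(y))/2\rceil\le\lceil\Delta_i/2\rceil .$$

By Lemma 2 there is a path of $m+1$ intact nodes. Its first node has $\Delta\le2^m$, so its last has $\Delta\le1$. This is a contradiction. **QED.**

### (iv) Counting the agents

The following lemma handles positive weights.

**Lemma 8** *A spin glass with $n$ agents can be converted in polynomial time into a complete graph on $6n+1$ vertices with positive integer weights. From any cut with at most $s<n$ unstable vertices, one can read off a state of the spin glass with at most $3s$ unstable agents.*

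**Proof of Thm. 1:** Give the nodes equal weights. Divide the weight of each node equally among its gadgets, registers, switches and banks of rounders, and divide the weight of a bank equally among its rounders. Every block of spins $P$ now has a weight $\mu_P$.

Call a block bad if more than a $\sigma$ fraction of its spins are unstable. A unit that is not bad is sound. So there is an absolute $\gamma>0$ such that Lemma 7 applies whenever the bad blocks have total weight at most $\gamma$.

Each unit and switch can be enlarged through its size $M$, and each register through $L$, without affecting the requirements on any other block. Hence there are a polynomial $X_0$ and an absolute constant $A$ such that, for any $X>0$, any block can be given between $X$ and $A(X+X_0)$ spins. Let $n_0$ be $X_0$ times the number of blocks, and take $X=n_0\mu_P$ for block $P$. The total number of agents is $n\le2An_0$.

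If at most $\varepsilon n$ agents are unstable, the bad blocks have weight at most $2A\varepsilon/\sigma$. Take $\varepsilon=\gamma\sigma/(2A)$. We then find a solution by rounding the signal $y_j$ at every node and testing the resulting words.

By Lemma 8, dividing $\varepsilon$ by 21 gives the statement for cuts as well. **QED.**

### (v) What remains open

The constant $\varepsilon$ is extremely small, and we do not know its best value. Our spin glasses have unbounded degree, and the bounded-degree case is not settled here. Superpolynomial weights are needed for hardness, since with polynomial weights any sequence of improving flips ends quickly. Finally, Thm. 1 is a worst-case statement. It is consistent with one private utility outperforming another, as argued in [22].

## A Miscellaneous Proofs

**Proof of Thm. 2:** Ignore agents with $W_i=0$. Let $B=\lceil8n/\eta\rceil$ and $k=\lceil1/\delta\rceil$, and give agent $i$ the level $\lfloor\log_BW_i\rfloor$. Some residue class of levels modulo $k$ contains at most $\delta n$ agents. Freeze those agents. The remaining levels form bands of fewer than $k$ consecutive levels.

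Treat the nonempty bands from the highest to the lowest, as in [8]. Within a band, keep flipping agents that gain more than $\eta W_i/2$. The $W_i$ in a band are within a factor $B^k$ of one another, so this takes at most $4nB^k/\eta$ flips.

If $j$ lies in a later band than $i$, then $|J_{ij}|\le W_j\le W_i/B$. All later flips together therefore change the gain of $i$ by at most $4nW_i/B\le\eta W_i/2$. **QED.**

**Proof of Lemma 1:** For (i), a spin that is not faulty has $x_j\phi_{i(j)}\ge0$.

For (ii), suppose $t<\phi-1/2$. Flipping any spin that equals $-1$ raises $H$ by $2\phi-2t-1>0$, and there are $M/2-t\ge M/4$ such spins. The case $t>\phi+1/2$ is symmetric.

For (iii), every unit vector $d$ has $\langle y,d\rangle\le8R\,E|\langle w_i,d\rangle|\le8R$. This gives the norm bound.

Now write $i=i(j)$. Flipping $x_j$ changes $H$ by $-2x_j(\phi_i-\langle w_i,y\rangle)-16Rk/M$. So a spin that is not faulty has $x_j(\phi_i-\langle w_i,y\rangle)\ge-\eta$. Put $d=y^*-y$. For all but a $2\theta$ fraction of the $j$ we get $x_j\langle w_i,d\rangle\ge-2\eta$, and hence
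$$x_j\langle w_i,d\rangle\ge|\langle w_i,d\rangle|-4\eta .$$
By Hölder's inequality $E|\langle w_i,d\rangle|\ge|d|/3$. By Cauchy–Schwarz the exceptional $j$ contribute at most $\sqrt{2\theta}\,|d|$ to this mean. Averaging over $j$ gives
$$\frac{\langle y,d\rangle}{8R}\ge\Big(\frac13-2\sqrt{2\theta}\Big)|d|-4\eta\ge\frac{|d|}4-4\eta .$$
On the other hand $\langle y,d\rangle=\langle y^*,d\rangle-|d|^2\le R|d|$. So $|d|\le32\eta$. **QED.**

**Proof of Lemma 2:** Let $\gamma=1/50$. To *join* one set to another of equal size is to add a bounded-degree bipartite graph, directed from the first to the second, with an edge between any two subsets of density at least $\gamma$. Such graphs are explicit for all sizes [6, Sec. 3].

Let $k$ be the least integer above $2\log_2(T+1)$. For each $t\in\{0,1\}^k$ make a column of $k$ in-ports and $k$ out-ports, and join its in-ports to its out-ports. For each $l\le k$ and each $\pi\in\{0,1\}^{l-1}$, join the $l$th out-ports of the columns beginning with $\pi0$ to the $l$th in-ports of those beginning with $\pi1$. The graph is acyclic and has bounded degree.

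Delete at most a $\gamma$ fraction of the nodes. For a surviving node $v$, let $\psi(v)$ be the number of nodes on a longest surviving path that ends at $v$. Suppose that $\psi\le T$ everywhere.

Let $\mu(t)$ be the largest positive integer such that at least $\gamma k$ surviving in-ports of column $t$ have $\psi\ge\mu(t)$. If there is none, let $\mu(t)=0$. Fewer than $\gamma k$ in-ports of the column have $\psi>\mu(t)$. Because of the join, fewer than $\gamma k$ of its out-ports have $\psi\le\mu(t)$. Call these ports, and the deleted ones, bad. At most a $2\gamma$ fraction of all ports are bad. An edge from a good out-port of $t$ to a good in-port of $t'$ forces $\mu(t)<\mu(t')$.

Consider the join for $(l,\pi)$. Let $\lambda$ be the largest integer such that at least a $\gamma$ fraction of its out-ports are good and lie in columns with $\mu\ge\lambda$. If there is none, let $\lambda=-1$. Then less than a $\gamma$ fraction of its out-ports are good with $\mu>\lambda$. Also, less than a $\gamma$ fraction of its in-ports are good with $\mu\le\lambda$.

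Choose $t$ and $l$ uniformly. Given $\mu(t)$ and $t_1,\dots,t_{l-1}$, guess that $t_l=1$ exactly when $\mu(t)>\lambda$. The port of $t$ in the relevant join is bad with probability at most $4\gamma$. So the guess is wrong with probability at most $5\gamma=1/10$. The binary entropy of $1/10$ is below $1/2$. The chain rule, Fano's inequality and concavity now give
$$k=\mathrm{Ent}(t)\le\mathrm{Ent}(\mu(t))+\sum_l\mathrm{Ent}\big(t_l\mid\mu(t),t_1,\dots,t_{l-1}\big)\le\log_2(T+1)+k/2 .$$
This contradicts the choice of $k$. **QED.**

**Proof of Lemma 3:** Let $\eta_1=\min(\eta_0,\eta/(32k))$. A *relay* takes a bounded number of candidate vectors of norm at most $8k$, one of which is $s_0$. It tests each candidate, and it applies a comparator to $\ell(p)-\ell(p')-1/2$ for each ordered pair of candidates. For accepted candidates these comparators order the indices $j$ exactly. A Boolean function of boundedly many bits then marks an accepted candidate of largest index. Finally the relay applies the step gadget, followed by a restorer of accuracy $\eta_1$.

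The output of a relay always has norm at most $8k$. If the relay is intact, its output is within $\eta_1$ of some $s_{j'}$. Moreover $j'\ge\min(j+1,t)$ whenever some candidate is within $\eta_0$ of $s_j$.

Put a relay at each node of the graph of Lemma 2, reading the outputs of its parents. Call a node finished if it ends a path of more than $T$ intact relays. Its output is then within $\eta_1$ of $s_t$. We may assume that at most $1/100$ of the relays are not intact. Then more than $1/100$ of the nodes are finished, since otherwise deleting both kinds of node would contradict Lemma 2.

Choose a constant $D$ with $0.99^D\le\theta/2$. Add a second layer with one relay for each $D$-tuple of nodes. We may assume that all but a $\theta/2$ fraction of these relays are intact. Then all but a $\theta$ fraction of their outputs $p$ are within $\eta_1$ of $s_t$.

Feed all the numbers $\langle w_i,p\rangle$ to one decoder of radius $k$ and accuracy $k\eta_1$. Its list is a standard list, repeated once for each tuple. Lemma 1(iii) completes the proof. **QED.**

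**Proof of Lemma 4:** We first convert an integer $t\in\{0,\dots,k-1\}$ into $e_t\in\mathbb R^k$. Apply Lemma 3 with
$$s_j=e_j,\qquad \ell(p)=\sum_jjp_j,\qquad \delta=\frac1{8k^2},\qquad \eta_0=\frac\alpha{2k},\quad\text{where }\alpha=\frac\delta{13}.$$

*The test.* Let $X=\langle w_i,p\rangle$ for a standard list. Apply counters to $X-1+\alpha$ and $-X-1+\alpha$, and subtract the outputs of counters applied to $X-1-\alpha$ and $-X-1-\alpha$. If all four are sound, the result $f$ satisfies
$$P\big(\big||X|-1\big|<\alpha\big)-4\theta\le f\le P\big(\big||X|-1\big|\le\alpha\big)+4\theta .$$
Accept if comparators on $f-1+5\theta$, on $\sum_jp_j$ and on $t+1/2-\ell(p)$ all return 1. Any $p$ within $\eta_0$ of an $e_j$ with $j\le t$ is accepted.

Conversely, suppose that $p$ is accepted, and let $Y=X^2-1$. Then $|Y|\le3\alpha$ except with probability at most $9\theta<1/144$. Now $Y$ has degree two in 8-wise independent signs, so Bonami's lemma gives $EY^4\le81(EY^2)^2$ [14, Ch. 9]. By the Paley–Zygmund inequality, $|Y|\ge\frac12\sqrt{EY^2}$ with probability at least $1/144$. Hence
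$$36\alpha^2\ge EY^2=(|p|^2-1)^2+2\sum_ap_a^2\big(|p|^2-p_a^2\big).$$
Let $p_j$ be a coordinate of largest absolute value, and let $r^2=|p|^2-p_j^2$. The display gives $\big||p|^2-1\big|\le6\alpha$ and $2|p|^2r^2\le36\alpha^2$. So $r\le6\alpha$ and $\big||p_j|-1\big|\le7\alpha$. Thus $p$ is within $13\alpha=\delta$ of $\pm e_j$. The other two comparators force the plus sign and $j\le t$.

*The step.* Let $S$ be the linear map with $Se_j=e_{j+1}$ and $Se_{k-1}=0$. For each $i$, apply comparators to $\langle w_i,p_c\rangle$, $\langle w_i,Sp_c\rangle$ and $t-1/2-\ell(p_c)$, for every candidate $c$. For the marked candidate these determine $\langle w_i,e_{\min(j+1,t)}\rangle\in\{\pm1\}$. So a bounded number of units computes that symbol exactly. Place these gadgets side by side for all $i$, and decode.

*Products.* Any function of $t$ is a linear function of $e_t$. Given a real $\phi$ with $|\phi|\le R$, round $B\phi$ to an integer $t$, where $B$ is a large polynomial. Shift $t$ into a nonnegative range, convert it, and read off $t^2/B^2$. This approximates $\phi^2$ to any inverse polynomial accuracy. The identity $4\phi\phi'=(\phi+\phi')^2-(\phi-\phi')^2$ then gives products.

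*Tensor products.* If $(w_i)$ and $(w'_j)$ are standard, the list $(w_i\otimes w'_j)$ is spread. The second moment condition is immediate. For a matrix $A$ with rows $A_a$, Cauchy–Schwarz gives
$$E(w_i^{\top}Aw'_j)^4\le3E|Aw'_j|^4=3\sum_{a,b}E\langle A_a,w'_j\rangle^2\langle A_b,w'_j\rangle^2\le9\Big(\sum_a|A_a|^2\Big)^2 .$$
Given bounded vectors $v,v'$, compute side by side the products
$$\langle w_i,v\rangle\langle w'_j,v'\rangle=\langle w_i\otimes w'_j,\,v\otimes v'\rangle ,$$
and decode them. This gives $v\otimes v'$.

A bounded number of repetitions gives any fixed tensor power of $(1,v)$, and the polynomial map is linear in such a power. Each stage magnifies earlier errors by at most a polynomial factor, so inverse polynomial accuracies suffice throughout. **QED.**

**Proof of Thm. 3:** We may assume that $\mathcal C$ consists of $T$ NAND gates in topological order, and that its outputs are distinct gates. Put
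$$\delta=\frac1{200T^2},\qquad\eta_0=\frac\delta{100T},\qquad\delta_{\mathcal C}=\frac{\eta_0}{20},\qquad\beta(p)=\sum_ap_a^2(1-p_a)^2 .$$
If $p$ is at distance $r$ from the nearest word, then $r\le2\sqrt{\beta(p)}$. If $r\le1$, then also $\sqrt{\beta(p)}\le2r$.

*The inputs.* Using Lemma 4, evaluate $\beta(p_i)$ to accuracy $\eta_0^2/200$. A comparator accepts $p_i$ if the estimate is below $\eta_0^2/32$. It accepts any $p_i$ within $\delta_{\mathcal C}$ of a word, and any accepted $p_i$ is within $\eta_0/2$ of a word. Multiply $p_i$ by the comparator's bit, to accuracy $\eta_0/2$. We obtain a vector $v$ whose coordinates are within $\eta_0$ of those of an admissible $y=(y_1,\dots,y_d)$.

*The states.* Apply Lemma 3 with $k=2T$ and $s_j=(c,b)$, for $0\le j\le T$. For $g\le j$, $c_g=1$ and $b_g$ is the value of gate $g$ on input $y$. For $g>j$ both are 0. Let $\ell=\sum_gc_g$.

Set $c_0=1$, and let $a_g,a'_g$ be the coordinates of $b$ or $v$ that feed gate $g$. When $v=y$, the $s_j$ are exactly the Boolean zeros of the $2T$ polynomials
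$$c_g(1-c_{g-1}),\qquad b_g-c_g(1-a_ga'_g).\tag{A.1}$$
Also, the map $F$ given by $c_g\mapsto c_{g-1}$ and $b_g\mapsto c_{g-1}(1-a_ga'_g)$ takes $s_j$ to $s_{\min(j+1,T)}$. If every variable is moved by at most $r\le1$ from a Boolean point, then each polynomial in (A.1), and each coordinate of $F$, changes by at most $10r$.

*The test.* Let $Q$ be $\beta(p)$ plus the sum of the squares of (A.1). If $p$ is within $\eta_0$ of some $s_j$, then $Q\le400T\eta_0^2\le\delta^2/25$.

Conversely, if $Q\le\delta^2/4$, then $p$ is within $\delta$ of a word $s$. At $(s,y)$ each polynomial in (A.1) is an integer of absolute value at most $\delta/2+10\delta<1$. So $s$ is one of the $s_j$. It therefore suffices to evaluate $Q$ to accuracy $\delta^2/20$ and compare the result with $\delta^2/8$.

*The step.* The marked candidate is the sum of the candidates multiplied by their bits. So its image under $F$ is a polynomial map of degree at most six in the inputs. That image is within $10\delta\sqrt{2T}<1/(14T)$ of $s_{\min(j+1,T)}$. Evaluating it to accuracy $1/(20T)$ leaves an error below $1/(4k)$.

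Lemma 3 now yields $s_T$ to accuracy $\eta$, with an output of norm at most $16T$ in every state. The outputs of $\mathcal C$ are among its coordinates. **QED.**

**Proof of Lemma 5:** The $i$th row of $\mathcal E(y)$ determines $\langle w_i,y\rangle$, and $y=E_i[\langle w_i,y\rangle w_i]$. So codewords can be recognized and inverted in polynomial time, and the circuit used to define the checks has polynomial size. Parts (i) and (ii) follow from the construction.

If $y\ne y'$, the fourth moment bound shows that $\langle w_i,y-y'\rangle\ne0$ for at least a third of the $i$. In each such row the two encodings differ in half of the entries. So $\mathcal E$ has relative distance at least $1/6$.

Let $\kappa=\kappa_0/q$, and take an assignment that fails at most $\kappa K$ checks. Give each original variable a majority value of its cloud, breaking ties arbitrarily. An empty cloud counts as a tie. By expansion, the number of copies that disagree with their majority is at most the number of failed equalities. If the majority assignment violates a constraint, then each of the $L$ copies of that constraint fails or contains a disagreeing variable. So at most $\kappa K/L\le\kappa_0K_0$ constraints are violated.

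Its input part is therefore within $\theta^2/8$ of an accepted pair. By the distance of $\mathcal E$, the first half of that pair is $\mathcal E(\tau)$. So the second half of the input is within $\theta^2/4$ of some $\mathcal E(y)$ with $\mathrm{val}(y)\ge\tau$.

The gadget applies a comparator to each relevant cloud average minus $1/2$. An intact comparator returns a majority value. If all but a $\theta^2/4$ fraction of them are intact, the results agree with such an $\mathcal E(y)$ on all but a $\theta^2/2$ fraction of the entries. Then all but a $\theta/2$ fraction of the rows have at most a $\theta$ fraction of errors.

Decode each row with the list $(w'_j)$, and apply the linear map $e_t\mapsto t$. If all but a $\theta/2$ fraction of these decoders are sound, we obtain $\langle w_i,y\rangle$ to any prescribed accuracy for all but a $\theta$ fraction of the $i$. A final decoder of radius $m$ gives $y$. **QED.**

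**Proof of Lemma 6:** If $u\ge2$, every switch spin equal to 1 can raise $H^1$ by flipping. If $u\le-1$, so can every switch spin equal to 0. Either way, more than half of the switch is unstable. So $u\in\{0,1\}$.

At least half of the switch spins can exchange these two values of $u$. Doing so leaves $H^1$ unchanged and changes $H^2$ by $\pm(2\sum h_{c\alpha}-\Theta)\ne0$. Hence
$$u=1\iff\sum_{c,\alpha}h_{c\alpha}>\Theta/2 .\tag{A.2}$$

Call a check $c$ *spoiled* if some $a_{c\alpha}$ differs from the correct bit, or some $h_{c\alpha}$ is unstable, or $r_i$ or $o_i$ is unstable for some variable $i$ of $c$. Call $c$ *clean* if neither it nor any check sharing a variable with it is spoiled. By Lemma 5(i), the number of checks that are not clean is at most an absolute constant times $\sigma K$. Choose $\sigma$ so that this number is at most $\kappa K/2^{q+2}$.

*Suppose $u=1$.* Let $c$ be clean. If $h_{c\alpha}=1$, then $a_{c\alpha}=1$ and $r|_c=\alpha$. Otherwise turning $h_{c\alpha}$ off would raise $H^2$ by at least $3-2$. So at most one $h_{c\alpha}$ is on, and if one is, then $r$ passes $c$. By $H^3$, stability of the $o_i$ gives $o|_c=r|_c$.

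The checks that are not clean contribute at most $\kappa K/4$ to $\sum h_{c\alpha}$. By (A.2), $o$ therefore passes at least $\Theta/2-\kappa K/4\ge(1-\kappa)K$ checks. Lemma 5(iii) gives conclusion (i).

*Suppose $u=0$ and $\mathrm{val}(p)\ge\tau$.* Let $r^*$ be the assignment of Lemma 5(ii). Since $\eta<1/4$, the term $H^4$ strictly favors $r_i=r^*_i$. It favors $h_{c\alpha}=1$ if $\alpha=r^*|_c$, and $h_{c\alpha}=0$ otherwise. Let $c$ be clean.

First, let $c'$ be $c$ or a check sharing a variable with it, and let $\alpha\ne r^*|_{c'}$. Turning $h_{c'\alpha}$ off cannot lower $H^2$, because $u=0$, and it raises $H^4$. This spin is stable, so it is already off.

Second, let $i$ be a variable of $c$. By $H^3$, stability gives $o_i=0$. Every spin $h_{c'\alpha}$ that is on and involves $i$ has $\alpha_i=r^*_i$. So if $r_i\ne r_i^*$, flipping $r_i$ would not lower $H^2$, would leave $H^3$ unchanged, and would raise $H^4$. Hence $r|_c=r^*|_c$.

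Third, for $\alpha=r^*|_c$ the coefficient of $h_{c\alpha}$ in $H^2$ is now exactly zero. So $H^4$ forces this stable spin to be on.

Thus $\sum h_{c\alpha}\ge(1-\kappa/4)K>\Theta/2$, which contradicts (A.2). So $u=0$ implies $\mathrm{val}(p)<\tau$. **QED.**

**Proof of Lemma 8:** Write the spin glass as $G(x)$ with $x\in\{0,1\}^n$. Let $\phi_v(x)$ be the change in $G$ when $x_v$ goes from 0 to 1. This is an affine function. Replacing $G$ by $2G+\sum_vx_v$ makes every $\phi_v$ odd and keeps every unstable agent unstable. So we may assume that no $\phi_v$ vanishes.

Add spins $d_1,\dots,d_n$, another $4n$ dummy spins, and a reference spin, which for now is fixed at 1. Let $t$ be the total number of 1's minus $3n$, and let $Z=\sum_v(x_v+d_v-1)$. Form the stack of
$$G(x),\qquad-\sum_vd_v\phi_v(x),\qquad t(2Z+1).$$
Rewrite it in $\pm1$ variables $z_i$, scale it to have integer coefficients, and multiply each linear term by the reference spin. Then subtract $\Lambda S^2$, where $S=\sum_iz_i$ and the integer $\Lambda$ exceeds twice the sum of the absolute values of all coefficients. Every product $z_iz_j$ now has a negative coefficient. Up to an additive constant, the result is the weight of a cut in a complete graph with positive integer weights.

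Take a cut with at most $s<n$ unstable vertices. By symmetry we may assume that the reference spin is 1, so that $S=2t-1$. If $|S|\ge3$, every vertex on the larger side is unstable. So $t\in\{0,1\}$.

Let $U$ count the $v$ with $x_v=0$ and $\phi_v>0$. Let $V$ count those with $x_v=1$ and $\phi_v<0$. Then $U+V$ is the number of unstable agents at $x$. If each $d_v$ were the indicator of $\phi_v<0$, then $Z$ would equal $V-U$.

Suppose $t=0$. Flips from 0 to 1 leave $S^2$ unchanged, so the stack governs them. Hence $U\le s$, and at most $s$ indices have $d_v=0$ and $\phi_v<0$. So $Z\ge V-U-s$. At least $n$ dummies are 0, and one of them is stable, which forces $Z<0$. Therefore $V\le2s$.

Suppose $t=1$. Now the stack governs flips from 1 to 0. In the same way $V\le s$ and $Z\le V-U+s$. At least $n$ dummies are 1, and one of them is stable, which forces $Z\ge0$. Therefore $U\le2s$.

In both cases $U+V\le3s$. **QED.**

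## References

[1] M. Ş. Ahunbay, P. W. Goldberg, E. Lock, P. Mertikopoulos, B. S. R. Pradelski, and B. Tarbush. Avoiding the worst: The computational complexity of not worst-responding. arXiv:2602.10966, 2026.

[2] N. Alon, L. Babai, and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms*, 7, 1986.

[3] A. Anshu, N. P. Breuckmann, L. Golowich, Q. T. Nguyen, and U. Vazirani. Classical adversarial fault-tolerance and PCPs. arXiv:2608.16860, 2026.

[4] Y. Babichenko, C. Papadimitriou, and A. Rubinstein. Can almost everybody be almost happy? In *ITCS*, 2016.

[5] E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan, and S. Vadhan. Robust PCPs of proximity, shorter PCPs, and applications to coding. *SIAM Journal on Computing*, 36, 2006.

[6] J. Blocki, M. Cinkoske, S. Lee, and J. Y. Son. On explicit constructions of extremely depth robust graphs. arXiv:2110.04190, 2022.

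[7] E. J. Candès and T. Tao. Decoding by linear programming. *IEEE Transactions on Information Theory*, 51, 2005.

[8] I. Caragiannis, A. Fanelli, N. Gravin, and A. Skopalik. Efficient computation of approximate pure Nash equilibria in congestion games. In *FOCS*, 2011.

[9] I. Dinur. The PCP theorem by gap amplification. *Journal of the ACM*, 54, 2007.

[10] P. Erdős, R. L. Graham, and E. Szemerédi. On sparse graphs with dense long paths. *Computers & Mathematics with Applications*, 1, 1975.

[11] U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. *SIAM Journal on Computing*, 23, 1994.

[12] S. Hirahara and N. Ohsaka. Probabilistically checkable reconfiguration proofs and inapproximability of reconfiguration problems. In *STOC*, 2024.

[13] D. S. Johnson, C. H. Papadimitriou, and M. Yannakakis. How easy is local search? *Journal of Computer and System Sciences*, 37, 1988.

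[14] R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.

[15] OpenAI. The PCP-for-PPAD conjecture: a quasilinear reduction. Preprint, github.com/openai/math, 2026.

[16] C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, 43, 1991.

[17] A. A. Schäffer and M. Yannakakis. Simple local search problems that are hard to solve. *SIAM Journal on Computing*, 20, 1991.

[18] G. Schnitger. On depth-reduction and grates. In *FOCS*, 1983.

[19] A. Skopalik and B. Vöcking. Inapproximability of pure Nash equilibria. In *STOC*, 2008.

[20] D. A. Spielman. Highly fault-tolerant parallel computation. In *FOCS*, 1996.

[21] D. W. Tank and J. J. Hopfield. Simple "neural" optimization networks: An A/D converter, signal decision circuit, and a linear programming circuit. *IEEE Transactions on Circuits and Systems*, 33, 1986.

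[22] D. H. Wolpert. Theory of collective intelligence. NASA Ames Research Center, 2003.
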